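# An Exponential Lower Bound on the Sample Size for Learning the Structure of Sparse Multivariate Regression Chain Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Javidian and Valtorta (2018a) learn multivariate regression chain graphs (MVR CGs) by confining independence tests to the nodes of an $m$-separation tree. We determine how much this can reduce the worst-case sample size for binary data, up to a constant in the exponent. We ask only for a graph each of whose independence statements holds to within total variation distance $1/5$. For infinitely many $n$, we construct positive distributions on $n$ binary variables, faithful to bidirected graphs of maximum degree 3, for which every algorithm needs $2^{\Omega(n)}$ samples to find such an MVR CG with $o(n^2)$ edges. For Bayesian networks of bounded degree, $O(n\log n)$ samples give such a graph with $O(n)$ edges. If an $m$-separation tree with nodes of size $m$ is supplied and respected, the lower bound is $2^{\Omega(m)}$, and $O(n2^m)$ samples suffice. For a large fixed degree $\Delta$, an algorithm with $N$ samples can, in the worst case, leave only a fraction $O(\log^2\Delta/\Delta+(\log N)/n)$ of all pairs non-adjacent. When the true graph is bidirected and $N$ exceeds a fixed polynomial in $n$, this is optimal up to a factor $O(\log^2\Delta)$. The proofs use linear codes in which every nonzero codeword is a connected set of a sparse graph.

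## 1. Introduction

Probabilistic graphical models describe the conditional independencies of a distribution by a graph. Bayesian networks (BNs) use directed acyclic graphs (DAGs). MVR CGs (Cox and Wermuth, 1993) also allow bidirected edges, which express symmetric associations. Under faithfulness, an MVR CG can be recovered up to Markov equivalence by the PC-like algorithm of Sonntag and Peña (2012).

Javidian and Valtorta (2018a), extending Xie et al. (2006), split this task into subproblems on the nodes of an $m$-separation tree. They argue that two advantages carry over from BNs: fewer tests, and tests of higher power. They also observe much better performance on sparse graphs. However, some node must contain a whole chain component, and a component can be large even when every degree is small. It is natural to ask whether a better algorithm could make the sample size depend on the degree rather than on the size of the nodes.

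Exact recovery is the wrong goal for this question, because faithfulness permits arbitrarily weak edges even in a BN (Robins et al., 2003). We therefore let the algorithm omit any edge, provided that the independencies it asserts are approximately true.

For BNs this task needs few samples (Friedman and Yakhini, 1996). With binary variables, bounded in-degree and constant accuracy, $O(n\log n)$ samples suffice, with no assumption on the strength of the edges (Brustle et al., 2020). Ghoshal and Honorio (2017) give sample lower bounds for exact recovery of BNs. Canonne et al. (2018) give lower bounds for a single independence test, using distributions that need not have a sparse graph. The lower bounds of Akbari et al. (2021) and Franquesa Monés et al. (2026) count calls to an independence oracle, and $\binom n2$ such calls identify any bidirected graph.

The closest earlier work is that of Drton and Richardson (2008) and Drton (2009). They parametrize the discrete models by connected sets, so a sparse model can have exponentially many parameters. This concerns the distribution, and it does not show that a good *graph* is hard to find. To our knowledge, no superpolynomial sample lower bound was known for that problem at bounded degree.

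In this paper, we prove an exponential lower bound. It holds for every algorithm, already at degree 3, and even if the output may have $\Omega(n)$ times as many edges as the true graph. At larger fixed degree, an algorithm with subexponentially many samples must keep most edges of the complete graph.

The paper is organized as follows. Section 2 gives definitions. Section 3 constructs the hard distributions. Section 4 states the lower bounds, and Section 5 gives upper bounds that nearly match them. Section 6 discusses limitations. The proofs are in Appendices A and B.

## 2. Definitions and Concepts

An *MVR CG* on a set $V$ of $n$ vertices has directed and bidirected edges and no partially directed cycle. A *bidirected graph* is an MVR CG with no directed edge. The degree of a vertex counts all its edges. For $S\subseteq V$, we write $pa(S)$ for the parents of $S$ outside $S$. The *boundary* $bd(S)$ consists of $pa(S)$ and the vertices outside $S$ joined to $S$ by a bidirected edge. We write $An(S)$ for $S$ together with its ancestors.

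The *chain components* are the connected components of the bidirected part. For each graph, fix an order of them in which directed edges point forward. If $S$ lies in a component $\tau$, let $B(S)$ consist of the vertices of $\tau$ and of earlier components that are not in $S\cup bd(S)$. We write $B(v)$ for $B(\{v\})$.

A *chain* is a sequence of distinct vertices in which consecutive vertices are adjacent. An inner vertex is a *collider* if both of its edges on the chain have arrowheads at it. A chain is *$m$-connecting* given $Z$ if all its colliders are in $An(Z)$ and none of its other inner vertices is in $Z$. For disjoint sets $A,A',Z$, we say that $Z$ *$m$-separates* $A$ and $A'$ if no such chain joins them.

All variables $X_v$ take values in $\mathbb F_2=\{0,1\}$. A distribution $P$ is *Markov* to $G$ if every $m$-separation of $G$ is a conditional independence of $P$. It is *faithful* to $G$ if the converse also holds.

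An *$m$-separation tree* for $G$ is a tree whose nodes are sets covering $V$, with the following property. If an edge between nodes $C$ and $C'$ is removed, then $C\cap C'$ $m$-separates the remaining vertices of one subtree from those of the other. As in Javidian and Valtorta (2018a), the number $m$ denotes the largest size of a node.

Distances between distributions are in total variation, and $\log$ has base 2.

**Definition 1.** An MVR CG $J$ is an *$\varepsilon$-fit* for $P$ if $P$ is within $\varepsilon$ of a distribution that is Markov to $J$. It is an *$\varepsilon$-I-map* for $P$ if, for each single $m$-separation of $J$, $P$ is within $\varepsilon$ of some distribution that satisfies the corresponding independence.

Every $\varepsilon$-fit is an $\varepsilon$-I-map. Our lower bounds concern the weaker requirement, and our upper bounds achieve the stronger one.

A *learner* receives $N\ge1$ independent samples and returns an MVR CG. It may be randomized, and its running time is unrestricted. We state lower bounds for a *prior*, that is, a random choice of $P$ from a finite family. Every learner then does at least as badly on some fixed member of the family. The phrase *for admissible $n$* means for all sufficiently large multiples of some integer, where both the integer and the threshold depend only on the degree bound.

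## 3. Construction of Hard Distributions

We identify subsets of $V$ with vectors in $\mathbb F_2^V$, so that addition is symmetric difference.

### 3.1 Constructing Markov Distributions from a Code

**Definition 2.** A *connected code* for a bidirected graph $G$ is a subspace $\mathcal C\subseteq\mathbb F_2^V$ in which every nonempty member induces a connected subgraph of $G$.

**Theorem 1.** Let $\mathcal C$ be a connected code for $G$. Every distribution that is invariant under translation by $\mathcal C^\perp$ is Markov to $G$. It is also a limit of strictly positive distributions that are faithful to $G$.

Thus we may choose a coset of $\mathcal C^\perp$ according to an *arbitrary* law, and then a uniform point of that coset. The model of $G$ contains an unrestricted contingency table with $2^{\dim\mathcal C}$ cells. Encoding a message as a random point of a coset is an idea from wire-tap coding (Ozarow and Wyner, 1984).

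**Example 1.** On the bidirected cycle $1\leftrightarrow2\leftrightarrow\dots\leftrightarrow6\leftrightarrow1$, the sets $\emptyset$, $\{1,2,3,4\}$, $\{3,4,5,6\}$ and $\{5,6,1,2\}$ form a connected code. Give the two parities $X_1+\dots+X_4$ and $X_3+\dots+X_6$ any joint law, and let $X$ be uniform given them. The result is Markov to the cycle.

### 3.2 Constructing Connected Codes on Sparse Graphs

A graph of bounded degree can carry a connected code of almost full dimension.

**Theorem 2.** Let $r\ge4$ be an integer and let $t=\lceil200\ln(16er)\rceil$. For every sufficiently large multiple $n$ of $16r$, there are a bidirected graph on $n$ vertices, of maximum degree at most $tr$, and a connected code $\mathcal C$ for it such that

1. $\dim\mathcal C^\perp\le tn/r$, and
2. $\mathcal C^\perp$ contains all blocks of a partition of the vertices into sets of size $r$.

The code comes from the low-density parity-check ensemble of Gallager (1963), whose linear minimum distance is classical. The additional observation is that each connected piece of a codeword is itself a codeword. Each piece is therefore large, and in an expanding graph two large sets must touch. Alon (2024) studies a different connectivity requirement, for codes made of spanning sets of edges.

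The degree can be reduced to 3 at a constant cost in length. Put $d=tr$ and replace each vertex $i$ by a bidirected path $D_i$ on $d$ vertices. Replace each edge $i\leftrightarrow j$ by one edge between $D_i$ and $D_j$, using no vertex twice. The sets $\bigcup_{i\in S}D_i$ with $S\in\mathcal C$ form a connected code for the new graph. We call this the *path expansion*.

## 4. Limits of Structural Learning

**Theorem 3.** There is a constant $c_1>0$ with the following property. For admissible $n$, there is a prior on strictly positive distributions, each faithful to a bidirected graph of maximum degree at most 3, under which every learner with at most $2^{c_1n}$ samples has probability at most $1/10$ of returning a $\frac15$-I-map with at most $c_1n^2$ edges.

The true graph is an exact I-map with at most $3n/2$ edges. For larger degrees we can say how close to complete the output must be.

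**Theorem 4.** There are constants $c_2$ and $\Delta_0$ with the following property. Let $\Delta\ge\Delta_0$, let $n$ be admissible, and let $N\ge1$. There is a prior on strictly positive distributions, each faithful to a bidirected graph of maximum degree at most $\Delta$, under which every learner with $N$ samples has probability at most $1/10$ of returning a $\frac15$-I-map with more than
$$c_2\left(\frac{\log^2\Delta}{\Delta}+\frac{\log N}{n}\right)n^2$$
non-adjacent pairs.

Both priors are built in the same way. We label the graph at random, mix $100N^2$ random cosets of $\mathcal C^\perp$, and perturb the result slightly to make it faithful. The samples are unlikely to repeat a coset, so they look like independent fair coins and reveal nothing about the labels. This is the birthday argument from uniformity testing (Goldreich and Ron, 2000).

The distribution is nevertheless highly redundant, and a typical variable can be predicted from a large random set of other variables. An output graph with too few edges therefore has a vertex $v$ that is almost a fair coin given $pa(v)$ but is almost determined by $B(v)$. That graph asserts that $B(v)$ is irrelevant to $v$ given $pa(v)$.

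Supplying an $m$-separation tree only replaces $n$ by $m$ in the exponent.

**Corollary 5.** Let $m$ be admissible for Theorem 3 and let $n$ be a multiple of $m$. Let $T$ be a tree whose nodes partition $V$ into sets of size $m$. There is a prior on strictly positive distributions, each faithful to a bidirected graph of maximum degree at most 3 that has $T$ as an $m$-separation tree, with the following property. A learner that knows $T$, draws edges only inside its nodes, and uses at most $2^{c_1m}$ samples has probability at most $1/5$ of returning a $\frac15$-I-map with at most $c_1nm/2$ edges.

This applies to the decomposition algorithm, run on $T$ with any independence test. The construction also limits estimation when the graph is known.

**Corollary 6.** For $\Delta\ge\Delta_0$ and admissible $n$, there is a bidirected graph $G$ of maximum degree at most $\Delta$ with the following property. For every estimator $\hat P$ based on $N$ samples, some $P$ that is Markov to $G$ has expected Kullback–Leibler loss, in bits,
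$$\mathbb E\,D(P\,\|\,\hat P)\ \ge\ n-\log N-O\!\left(n\log^2\Delta/\Delta\right).$$

Add-one smoothing of the full table has expected loss at most $\log(1+2^n/N)$ for every $P$. For $N\le2^n$, knowing this sparse graph therefore improves the worst-case loss by only $O(\log^2\Delta/\Delta)$ bits per variable.

## 5. Complexity Analysis and Tightness

Standard estimation arguments show that the exponential order in Corollary 5 and the degree 3 in Theorem 3 are both best possible.

**Proposition 7.** Let $P$ be Markov to an unknown MVR CG $G$ of maximum degree at most $\Delta$, and let $0<\varepsilon<1$. An $\varepsilon$-fit of maximum degree at most $\Delta$ can be found with probability at least $9/10$

1. from $\lceil10n2^m/\varepsilon^2\rceil$ samples, if an $m$-separation tree for $G$ with nodes of size at most $m$ is given;
2. from $O((n^3+n^2\log(1/\varepsilon))/\varepsilon^2)$ samples, with no tree given, if $\Delta\le2$.

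For admissible $m\ge\log n$ dividing $n$, the worst-case sample size for finding a $\frac15$-I-map of degree at most 3 that respects the tree is thus $2^{\Theta(m)}$.

Theorem 4 is nearly matched by a different decomposition. It splits the variables into classes, learns each marginal, and asserts nothing about pairs in different classes.

**Algorithm 1.** Learning a bidirected graph from separate marginals.

*Input:* $N$ samples, a degree bound $\Delta$, and an accuracy $\varepsilon$.

1. Set $k=\lfloor\frac12\log N\rfloor$ and $s=\min\{6\Delta,\lceil n/k\rceil\}$.
2. If $s=\lceil n/k\rceil$, split $V$ into $s$ classes of size at most $k$. Otherwise assign the vertices to $s$ classes independently and uniformly.
3. For each class $U$, compute a minimum-distance estimate $\hat P_U$ among products of factors on disjoint sets of at most $k$ variables.
4. On each $U$, choose a bidirected graph of maximum degree at most $\Delta$ that is an $\varepsilon/(2s)$-fit for $\hat P_U$. If none exists, choose the empty graph.
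5. Join every two vertices in different classes by a bidirected edge, and return the resulting graph.

**Theorem 8.** There is a constant $c_3>0$ with the following property. Let $P$ be Markov to a bidirected graph of maximum degree at most $\Delta$, where $\Delta\ge1$ and $n$ is sufficiently large in terms of $\Delta$. Let $0<\varepsilon<1$ and $N\ge(n/\varepsilon)^{10}$. With probability at least $9/10$, Algorithm 1 returns an $\varepsilon$-fit with at least
$$c_3\min\left\{1,\ \frac1\Delta+\frac{\log N}{n}\right\}n^2$$
non-adjacent pairs.

Consequently, for bidirected graphs of large fixed degree, polynomially many samples allow a fraction $\Omega(1/\Delta)$ of the pairs to be removed. Raising the sample size to any $2^{o(n)}$ improves this guarantee by at most a factor $O(\log^2\Delta)$.

## 6. Discussion and Conclusion

For BNs, sparsity alone makes an approximately correct sparse graph learnable from few samples. We have shown that this fails for binary MVR CGs under the faithfulness assumption used by the PC-like and decomposition algorithms. Given its tree, decomposition reduces the worst-case sample size to the right exponential order, and bounded degree permits no improvement of that order.

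The results are asymptotic, and our constants are far from optimized. They do not conflict with good performance in simulations. The low-order dependencies of the hard distributions are extremely weak, so a strong-faithfulness assumption excludes them. We do not claim that these distributions arise from one independent hidden cause per bidirected edge, which is a stronger assumption than faithfulness to the graph. We make no claim about Gaussian data, and our upper bounds do not address running time.

Two questions remain open. One is to close the $\log^2\Delta$ gap between Theorems 4 and 8. The other is whether Theorem 8 extends to true graphs with directed edges.

## Appendix A. Proofs of Theoretical Results

The first two lemmas are known Markov properties (Richardson, 2003; Drton, 2009; Javidian and Valtorta, 2018b). We include their short proofs.

**Lemma 9.** If $S$ lies in a chain component $\tau$, then $pa(S)$ $m$-separates $S$ and $B(S)$.

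*Proof.* Suppose a chain $m$-connects $v\in S$ and $u\in B(S)$ given $pa(S)$. From any noncollider, following the arrows along the chain leads to a collider or an endpoint. Hence the whole chain lies in $An(\{u,v\}\cup pa(S))$.

Since $u$ and $v$ are not adjacent, the vertex $w$ after $v$ is an inner vertex. If $w$ is a parent of $v$, it is a noncollider in $pa(S)$ and blocks the chain. Otherwise $w$ lies in $\tau$ or in a later component, and all its proper descendants lie after $\tau$. Then $w\notin An(\{u,v\}\cup pa(S))$, a contradiction. ∎

**Lemma 10.** A distribution is Markov to a bidirected graph if and only if $X_{U_1}$ and $X_{U_2}$ are independent whenever $U_1$ and $U_2$ are disjoint and no edge joins them.

*Proof.* In a bidirected graph, a chain is $m$-connecting given $Z$ exactly when all its inner vertices lie in $Z$. Sets with no edge between them are therefore $m$-separated by $\emptyset$.

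Conversely, let $Z$ $m$-separate $A$ and $A'$. No component of the subgraph induced by $A\cup A'\cup Z$ meets both $A$ and $A'$, because a shortest chain between them in that subgraph would be $m$-connecting. Let $U_1$ be the union of the components that meet $A$, and let $U_2$ be the union of the others. Independence of $X_{U_1}$ and $X_{U_2}$ implies that of $X_A$ and $X_{A'}$ given $X_Z$. ∎

Define the prediction error
$$\mathrm{err}_P(v\mid S)=\min_\phi P\big(X_v\ne\phi(X_S)\big).$$
We say that $P$ *refutes* an MVR CG $J$ if some vertex $v$ satisfies
$$\mathrm{err}_P(v\mid pa(v))=\tfrac12\qquad\text{and}\qquad\mathrm{err}_P(v\mid B(v))\le\tfrac1{25},$$
where $pa$ and $B$ refer to $J$.

**Lemma 11.** If $P$ refutes $J$, then $J$ is not an $\varepsilon$-I-map for $P$ for any $\varepsilon<0.23$.

*Proof.* By Lemma 9, $J$ asserts that $X_v$ is independent of $X_{B(v)}$ given $X_{pa(v)}$. If $Q$ satisfies this statement, then
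$$\mathrm{err}_Q(v\mid pa(v))=\mathrm{err}_Q(v\mid pa(v)\cup B(v))\le\mathrm{err}_Q(v\mid B(v)).$$
Passing from $P$ to $Q$ changes each error by at most the distance between them. Under $P$ the two errors differ by at least $0.46$, so that distance is at least $0.23$. ∎

The next lemma is a form of the inequality of Han (1978).

**Lemma 12.** Let a binary random vector have entropy at most $\lambda$. Let $i$ be a uniform coordinate, and let $S$ be a uniform set of $b\ge1$ other coordinates. Then $\mathbb E\,\mathrm{err}(i\mid S)\le\lambda/(2b)$.

*Proof.* For each set $U$ of size $b+1$, the chain rule gives $\sum_{i\in U}H(X_i\mid X_{U\setminus i})\le H(X_U)\le\lambda$. Averaging gives $\mathbb E\,H(X_i\mid X_S)\le\lambda/(b+1)$. Finally, $\min\{p,1-p\}$ is at most half the binary entropy of $p$. ∎

Let $\mathcal C$ be a connected code for a graph $G$ on $[n]$. For a list $y=(y_1,\dots,y_K)$ of vectors, let $P_y$ be the law of $y_I+W$, where $I\in[K]$ and $W\in\mathcal C^\perp$ are independent and uniform. Its entropy is at most $\dim\mathcal C^\perp+\log K$. For a bijection $\pi:[n]\to V$, let $P_{\pi,y}$ be $P_y$ with its coordinates relabelled by $\pi$.

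The following lemma uses Theorem 1, whose proof below relies only on Lemma 10.

**Lemma 13.** Let $K=100N^2$, and let $\mathcal J$ be a set of MVR CGs on $V$. Suppose that for every $J\in\mathcal J$ and every list $y$, the distribution $P_{\pi,y}$ refutes $J$ with probability at least $0.95$ over a uniform $\pi$. Then there is a prior on strictly positive distributions, each faithful to a relabelled copy of $G$, under which every learner with $N$ samples has probability at most $1/10$ of returning a $\frac15$-I-map in $\mathcal J$.

*Proof.* Choose $\pi$ and $y$ independently and uniformly. By Theorem 1 there is a strictly positive $P^*_{\pi,y}$, faithful to the relabelled graph, within $1/(100N)$ of $P_{\pi,y}$. This defines the prior.

Suppose the learner receives samples from $P_{\pi,y}$ instead. This changes the probability of any event by at most $0.01$. The indices $I_1,\dots,I_N$ behind these samples are distinct except with probability at most $N^2/(2K)=0.005$. Condition on any distinct values of them.

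Form $y'$ from $y$ by replacing the $N$ used entries with fresh uniform vectors. Each used entry of $y$ is uniform and appears in exactly one sample. Thus, given $\pi$ and $y'$, the samples are independent uniform vectors. The output $\hat G$ is therefore independent of $(\pi,y')$, and $\pi$ is uniform given $(\hat G,y')$. By hypothesis, the probability that $\hat G$ lies in $\mathcal J$ and is not refuted by $P_{\pi,y'}$ is at most $0.05$.

The distance from $P_{\pi,y'}$ to $P^*_{\pi,y}$ is at most $N/K+0.01\le0.02$. A $\frac15$-I-map for $P^*_{\pi,y}$ is thus a $0.22$-I-map for $P_{\pi,y'}$, and by Lemma 11 it is not refuted. The probability of success is at most $0.01+0.005+0.05<0.1$. ∎

**Proof of Theorem 1.** Put $f(S)=\mathbb E(-1)^{\sum_{v\in S}X_v}$. If $S\notin\mathcal C$, some member of $\mathcal C^\perp$ meets $S$ in an odd number of vertices. Translating by it gives $f(S)=-f(S)$, so $f(S)=0$.

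Let $U_1,U_2$ be disjoint sets with no edge between them, and take nonempty $S_1\subseteq U_1$ and $S_2\subseteq U_2$. The set $S_1\cup S_2$ is disconnected, so it is not in $\mathcal C$. By linearity, $S_1$ and $S_2$ are not both in $\mathcal C$. Hence
$$f(S_1\cup S_2)=0=f(S_1)f(S_2).$$
The identity $f(S_1\cup S_2)=f(S_1)f(S_2)$ is trivial if either set is empty. Fourier inversion shows that $X_{U_1}$ and $X_{U_2}$ are independent, and Lemma 10 gives the Markov property.

For faithfulness we use a genericity argument as in Meek (1995). Put an independent fair bit $\xi_e$ on every edge. Draw new variables $X'_v$, independently given $(X,\xi)$, from conditional tables that depend only on $X_v$ and the bits on the edges at $v$. If no edge joins the disjoint sets $U_1$ and $U_2$, their inputs are independent. So $X'$ is Markov to $G$ for every choice of tables, and its probabilities are polynomials in the table entries.

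Suppose a chain $m$-connects $u$ and $v$ given $Z$. Choose the tables so that each vertex of the chain outputs the sum of the bits on its chain edges, and every other vertex outputs 0. Given $X'_Z$, the bit $X'_u$ is then fair and determines $X'_v$. Hence one of the polynomial equations expressing the independence of $X'_u$ and $X'_v$ given $X'_Z$ does not hold identically.

There are finitely many triples $(u,v,Z)$, so almost all tables give a faithful distribution. Choose such tables with all entries in $(0,1)$, arbitrarily close to the tables for $X'_v=X_v$. ∎

**Proof of Theorem 2.** Take $t$ independent uniform partitions of $[n]$ into blocks of size $r$. Join two vertices if they share a block. Let $\mathcal C$ consist of the sets that meet every block in an even number of vertices. Then $\mathcal C^\perp$ is spanned by the $tn/r$ blocks, which gives properties 1 and 2. The maximum degree is at most $tr$.

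Put $s=n/(16r)$. We show that with positive probability both of the following hold:

- (a) no nonempty member of $\mathcal C$ has size at most $s$;
- (b) every two disjoint sets of size $s$ are joined by an edge.

Fix a set of size $j\le s$ and one partition. Place the elements of the set one at a time into the $n$ positions of the blocks. Each falls into a block already occupied with conditional probability at most $jr/n$. If the set occupies at most $j/2$ blocks, then at least $j/2$ elements do so. This has probability at most
$$2^j(jr/n)^{j/2}=(4jr/n)^{j/2}.\tag{1}$$

A member of $\mathcal C$ of size $j$ occupies at most $j/2$ blocks in every partition. Since $4jr/n\le1/4$, the probability that (a) fails is at most
$$\sum_{j=1}^s\Big(\frac{en}{j}\Big)^j\Big(\frac{4jr}{n}\Big)^{jt/2}\le\sum_{j\ge1}\big(16er\,2^{-t}\big)^j<\frac12 .$$

For (b), fix disjoint sets $S_1,S_2$ of size $s$ and one partition. By (1), $S_1$ occupies more than $s/2$ blocks except with probability $2^{-s}$. In that case its blocks have at least $sr/2-s\ge n/64$ free positions, and $S_2$ avoids them with probability at most $e^{-s/64}$. So no block of this partition meets both sets with probability at most $2e^{-s/64}$.

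There are at most $(16er)^{2s}$ pairs of sets. Hence (b) fails with probability at most
$$(16er)^{2s}\,2^te^{-st/64}\le2^t(16er)^{-s},$$
which tends to zero.

Fix partitions satisfying (a) and (b), and let $S\in\mathcal C$ be nonempty. Each block is complete, so it meets at most one connected component of $S$. Every component of $S$ is therefore in $\mathcal C$, and by (a) it has more than $s$ vertices. By (b) there is only one component. ∎

**Proof of Theorem 3.** Fix $r$ with $t/r\le10^{-4}$. Put $d=tr$ and $c_1=1/(80000d^2)$. Apply Theorem 2 with $k$ vertices, where $k$ is a large multiple of $3200r$, to obtain a code $\mathcal C_0$. Let $G$ and $\mathcal C$ be its path expansion, on $n=dk$ vertices.

Put $N=\lfloor2^{c_1n}\rfloor$ and $K=100N^2$. For large $k$ we have $\log K\le10^{-4}k$. We verify the hypothesis of Lemma 13 for the graphs with at most $c_1n^2$ edges.

Fix a list $y$. Let $\sigma_i$ be the sum of the variables on the path $D_i$, and let $\sigma=(\sigma_1,\dots,\sigma_k)$. The map $\sigma$ sends $\mathcal C^\perp$ into $\mathcal C_0^\perp$. Under $P_y$, the entropy of $\sigma$ is therefore at most $tk/r+\log K\le2\cdot10^{-4}k$. Note also that $\mathcal C^\perp$ contains every pair of vertices on a common path $D_i$.

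Put $a=k/200$, and fix $J$ with at most $c_1n^2=a^2/2$ edges. List its vertices in the order of its chain components. The sizes of all boundaries $bd(v)$ sum to at most $a^2$, so one of the last $a$ vertices has $|bd(v)|\le a$. For this $v$, at most $2a$ vertices lie outside $B(v)\cup\{v\}$.

Choose $\pi$ uniformly. Let $i$ be the index with $v\in\pi(D_i)$, and let $A$ be the event that $\pi(D_i)\subseteq B(v)\cup\{v\}$. A union bound gives
$$\Pr(A^c)\le(d-1)\frac{2a}{n-1}\le\frac{2ad}{n}=0.01 .$$
On $A$, flipping $v$ and one other vertex of $\pi(D_i)$ preserves $P_{\pi,y}$ and leaves $X_{pa(v)}$ unchanged. Thus $\mathrm{err}(v\mid pa(v))=1/2$.

Let $R=\{j:\pi(D_j)\subseteq B(v)\}$, so that $|R|\ge k-1-2a\ge k/2$. On $A$, the vector $X_{B(v)}$ determines both $\sigma_R$ and $\sigma_i+X_v$. Hence $\mathrm{err}(v\mid B(v))$ is at most the error of predicting $\sigma_i$ from $\sigma_R$.

Given $A$, the law of $(i,R)$ is invariant under permutations of $[k]$. Apply Lemma 12 to $\sigma$, using a uniform subset of $R$ of size $k/2$. This gives
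$$\mathbb E[\mathrm{err}(v\mid B(v))\mid A]\le2\cdot10^{-4}.$$
By Markov's inequality, the error exceeds $1/25$ with conditional probability at most $0.005$. So $J$ is refuted with probability at least $0.985$, and Lemma 13 applies. ∎

**Proof of Theorem 4.** Let $r$ be the largest integer with $tr\le\Delta$. For large $\Delta$ we have $r=\Theta(\Delta/\log\Delta)$ and $t/r=O(\log^2\Delta/\Delta)$. Take $G$ and $\mathcal C$ from Theorem 2, and let $\Gamma(i)$ be the block containing $i$ in the partition of property 2. Put
$$K=100N^2,\qquad\lambda=tn/r+\log K,\qquad b=\lceil10^4\lambda\rceil .$$
Every $P_y$ has entropy at most $\lambda$, and $b\ge n/r$.

Let $\mathcal J$ consist of the MVR CGs with more than $2n(b+r)$ non-adjacent pairs. For a suitable $c_2$ and for $n$ large in terms of $\Delta$, this threshold is at most the one in the theorem. It remains to verify the hypothesis of Lemma 13.

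Fix $y$ and $J\in\mathcal J$, and let $V_0=\{v:|B(v)|\ge b+r\}$. Every non-adjacent pair $\{u,v\}$ has $u\in B(v)$ or $v\in B(u)$. Thus
$$2n(b+r)<\sum_v|B(v)|\le n(b+r)+n|V_0|,$$
and so $|V_0|\ge n/r$.

*Many vertices are fair coins given their parents.* For $v\in V_0$, let $A_v$ be the event that $\pi(\Gamma(\pi^{-1}v))\subseteq B(v)\cup\{v\}$. On $A_v$, flipping this block preserves $P_{\pi,y}$, changes $X_v$, and leaves $X_{pa(v)}$ unchanged. Thus $\mathrm{err}(v\mid pa(v))=1/2$.

We have $\Pr(A_v)\ge(b/n)^{r-1}\ge r^{1-r}$. The number $Y$ of events $A_v$ that occur therefore has mean $\mu\ge nr^{-r}$. A transposition of two values of $\pi$ changes at most two blocks, and hence changes $Y$ by at most $2r$. Exposing the values of $\pi$ one at a time gives a martingale with increments bounded by $2r$. By Azuma's inequality,
$$\Pr(Y\le\mu/2)\le\exp\big(-\mu^2/(32r^2n)\big).$$
This is below $0.01$ when $n$ is large in terms of $\Delta$.

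*Most of these vertices are predictable.* Condition on $A_v$. Then $i=\pi^{-1}v$ is uniform. Given $i$, the set $\pi^{-1}B(v)$ consists of $\Gamma(i)\setminus\{i\}$ and a uniform subset of $[n]\setminus\Gamma(i)$ of size $|B(v)|-r+1\ge b$.

This set can be coupled to contain a uniform $b$-subset $S$ of $[n]\setminus\{i\}$. To do so, draw $S$ first, and enlarge $S\setminus\Gamma(i)$ at random within $[n]\setminus\Gamma(i)$ to the required size. Lemma 12 and Markov's inequality give
$$\Pr\big(\mathrm{err}(v\mid B(v))>\tfrac1{25}\ \big|\ A_v\big)\le\frac{25\lambda}{2b}\le\frac1{800}.$$

Let $Y'$ count the vertices $v\in V_0$ for which $A_v$ occurs and this error exceeds $1/25$. Then $\mathbb EY'\le\mu/800$, so $\Pr(Y'\ge\mu/2)\le1/400$. With probability greater than $0.95$ we have $Y>Y'$, and then $P_{\pi,y}$ refutes $J$. ∎

**Proof of Corollary 5.** Draw a distribution on each node independently from the prior of Theorem 3, and take the product. It is faithful to the disjoint union of the graphs, for which $T$ is an $m$-separation tree.

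Call a node *successful* if the output restricted to it is a $\frac15$-I-map for its marginal and has at most $c_1m^2$ edges. A learner for one node can simulate the data on all other nodes. By Theorem 3, each node is therefore successful with probability at most $1/10$.

Suppose the whole output is a $\frac15$-I-map with at most $c_1nm/2$ edges. It has no edges between nodes, so each restriction is also a $\frac15$-I-map, and at least half of the nodes are successful. By Markov's inequality this has probability at most $1/5$. ∎

**Proof of Corollary 6.** Use $G$ and $\mathcal C$ from the proof of Theorem 4, and let $y$ be a uniform list of length $K=nN$. A further sample $X$ uses a new index with probability at least $1-1/n$. In that case it is uniform and independent of $\hat P$, so its expected log loss is at least $n$. Log loss is nonnegative, so $\mathbb E[-\log\hat P(X)]\ge n-1$.

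Subtract $H(P_y)\le tn/r+\log(nN)$, and choose a list for which the loss is at least its average. For large $n$, the terms $1+\log n$ are absorbed in $O(n\log^2\Delta/\Delta)$. ∎

## Appendix B. Proofs for Correctness of the Algorithms

We use the following guarantee for the minimum-distance estimate (Devroye and Lugosi, 2001, Chapter 6). Given $M$ distributions, one of which is within $\eta$ of $P$, one can select a distribution within $4\eta$ of $P$, with probability $1-\delta$, from $O(\log(M/\delta)/\eta^2)$ samples.

**Proof of Proposition 7.** It suffices to find $\hat P$ within $\varepsilon/2$ of $P$. We then return any graph of maximum degree at most $\Delta$ that is an $\varepsilon/2$-fit for $\hat P$. In part 1 we also require the given tree to be an $m$-separation tree for it. The true graph qualifies.

*Part 1.* Root the tree, list each node after its parent, and list the vertices in order of first appearance. By the separation property, each variable is independent of its predecessors given those in its first node. So $P$ is Markov to a known DAG with at most $m-1$ parents per vertex.

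Estimate each conditional table by add-one smoothing. We use the inequality $\mathbb E[1/(\mathrm{Bin}(j,p)+1)]\le1/((j+1)p)$. It shows that the add-one estimate of a bit from $j$ observations has expected $\chi^2$ divergence at most $1/(j+1)$. The same bound follows for the Kullback–Leibler divergence in nats.

A parent configuration of probability $p$ has weight $p$ in the total divergence and is observed $\mathrm{Bin}(N,p)$ times. By the same inequality it contributes at most $1/(N+1)$ in expectation. The expected total is at most $n2^{m-1}/N$. By the inequalities of Pinsker and Markov, the distance exceeds $\varepsilon/2$ with probability at most $n2^m/(\varepsilon^2N)\le1/10$.

*Part 2.* Every chain component is a path or a cycle. There are at most $n^2$ nonempty sets $S$ connected by bidirected edges, and each has at most two parents. Consider the at most $4n^2$ numbers $P(X_S=0\mid x_{pa(S)})$, set to 0 on parent configurations of probability zero.

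By Lemma 9, the probability that a subset of a component is all zero, given the earlier components, is the product of these numbers over its connected pieces. Inclusion–exclusion then writes $P(x)$ as a signed sum of at most $2^n$ products, each with at most $n$ factors. This is the parametrization of Drton (2009).

Two distributions Markov to the same graph are therefore within $\eta$ if their parameters agree to within $\eta/(n4^n)$. There are at most $(3n+1)^{2n}$ graphs. So the whole class has an $\eta$-net whose size has logarithm $O(n^3+n^2\log(1/\eta))$. Apply the minimum-distance estimate with $\eta=\varepsilon/8$. ∎

**Proof of Theorem 8.** Let $G$ be the true graph. We first show that, with probability at least $0.99$, every class induces a subgraph of $G$ whose components have at most $k$ vertices. This is immediate if the classes have size at most $k$.

Otherwise $s=6\Delta$. At most $(e\Delta)^{k-1}$ connected sets of size $k$ contain a given vertex (Borgs et al., 2013). Each lies in a single class with probability $s^{1-k}$. The failure probability is thus at most $n2^{1-k}$, which tends to zero because $k\ge5\log n-1$.

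On this event, Lemma 10 shows that each marginal $P_U$ is Markov to the subgraph induced by $U$, and is a product of factors on disjoint sets of at most $k$ variables. Put $\eta=\varepsilon/(8s)$. Choosing a partition and rounding its tables gives an $\eta$-net of such products whose size has logarithm
$$O\big(n2^k\log(n2^k/\eta)\big)=O(n\sqrt N\log N).$$
Take $\delta=1/(20s)$ and note that $s\le n$. The minimum-distance estimates need
$$O(n^3\varepsilon^{-2}\sqrt N\log N)=O(N^{0.8}\log N)$$
samples, which is at most $N$ for large $n$. So, with overall probability at least $0.9$, every $\hat P_U$ is within $\varepsilon/(2s)$ of $P_U$. Step 4 then finds a graph on each $U$ that has a Markov distribution $Q_U$ within $\varepsilon/s$ of $P_U$.

Draw $X$ from $P$. For each class, draw $X'_U$ given $X_U$ from an optimal coupling of $P_U$ and $Q_U$. The law $Q$ of $X'$ has marginals $Q_U$, and $\Pr(X\ne X')\le\varepsilon$. In the output graph, two disjoint nonempty sets with no edge between them must lie in a single class. By Lemma 10, $Q$ is Markov to the output, which is therefore an $\varepsilon$-fit.

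Finally, for $n\ge12\Delta(\Delta+1)$, the number of non-adjacent pairs is at least
$$\frac12\sum_U|U|(|U|-1-\Delta)\ \ge\ \frac12\Big(\frac{n^2}s-(\Delta+1)n\Big)\ \ge\ \frac{n^2}{4s}.$$
The choice of $s$ gives the stated bound. ∎
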